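# The Exact Square-Root Law of the MIMO AWGN Channel with an Unknown Warden Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covert communication over a MIMO AWGN channel when the warden's channel is fixed but known to the transmitter only to lie in a compact class. The class may be a spectral norm ball or, if the main channel has full column rank, any compact set. We determine the constant of the square-root law at every positive key throughput, under either direction of relative entropy and under total variation. It is given by a convex minimization over probability distributions of the input covariance. For the spectral norm ball, with unlimited key and the constraint $D(\mathbb P_0\|\mathbb P_1)\le\Delta$ of Abdelaziz and Koksal, i.i.d. Gaussian codebooks are optimal if and only if the warden's number of antennas $N_w$ is at least the rank of the main channel. Otherwise a random covariance is strictly better for every $\Delta$, and the throughput grows like $e^{\Delta/N_w}$ for large $\Delta$. For the same ball we give a closed form that is accurate to a factor $\sqrt{1+8\Delta}$ in every dimension when $\Delta\le 1/20$, and we locate the threshold for keyless communication at small $\Delta$. For the general classes we find the exact $\Delta$ at which this constraint starts to allow a positive rate.

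## I. Introduction

In communication with low probability of detection (LPD), a transmitter (Alice) must reach a receiver (Bob) while a warden (Willie) cannot tell whether she is active. Over $n$ uses of an AWGN channel she can deliver only order $\sqrt n$ nats [2]–[4].

Abdelaziz and Koksal [1] posed this problem for multiple antennas, with Alice knowing only a bound on the spectral norm of Willie's channel. Their constraint is $D(\mathbb P_0\|\mathbb P_1)\le\Delta=2\delta^2$, where $\mathbb P_0$ and $\mathbb P_1$ are Willie's output laws when Alice is silent and active. Let $L$ be the limiting number of covert nats divided by $\sqrt{n\Delta}$. Let $b_1\ge\dots\ge b_N>0$ be the power gains of Bob's eigenmodes and $\gamma$ the bound on Willie's power gain, both relative to the noise. Their square-root law [1, Theorem 3] states that

$$\frac{\sum_i b_i}{\gamma\sqrt{\min\{N_a,N_w\}}}\le L\le \xi\,\frac{\sum_i b_i}{\gamma\sqrt{\min\{N_a,N_w\}}},\tag{1}$$

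where $N_a,N_w$ are the numbers of antennas at Alice and Willie, and $\xi\to1$ as $\delta\to0$. The derivation uses an i.i.d. Gaussian codebook and a single worst warden.

We determine $L$ over all codes. The difficult case is $N_w<N$. Each possible warden then has a null space through which Bob can be reached, so no single warden determines the answer. We show that Alice gains by drawing a separate covariance matrix for each codeword. Table I lists the results.

**Table I. Summary of results under $D(\mathbb P_0\|\mathbb P_1)\le\Delta$.** The closed form $L_G$ is defined in (6).

| Result | Willie's class | Key | Conclusion |
|---|---|---|---|
| Theorem 1 | compact, with (A) below | any positive throughput | exact $L$ |
| Theorem 2 | norm ball | unlimited | $L\ge L_G$, with equality iff $N_w\ge N$ |
| Theorem 3 | norm ball, $N_w=1$, equal $b_i$ | unlimited | one random beam per codeword is optimal |
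| Theorem 4 | norm ball | none | threshold in $\gamma$ for order $\sqrt n$ at small $\Delta$ |
| Theorem 5 | norm ball | unlimited | $L\le\sqrt{1+8\Delta}\,L_G$ for $\Delta\le1/20$ |
| Theorem 6 | compact, with (A) | none needed for positive rate | threshold in $\Delta$ for positive rate |

The contributions are the following.

- We prove matching achievability and converse bounds for an unknown warden channel and a limited key. The converse allows stochastic encoders. The result also covers $D(\mathbb P_1\|\mathbb P_0)$ and total variation.
- We replace (1) by $L_G\le L\le\sqrt{1+8\Delta}\,L_G$ for $\Delta\le1/20$. Since $L_G$ is at least $\sqrt2$ times the left side of (1), the upper bound in (1) cannot hold for small $\delta$.
- We decide when Gaussian codebooks attain $L$, and solve explicitly a family of channels where they do not.
- We show that a positive rate is possible against classes of wardens that have no common null space.

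**Related Work.** The closest results are those of Bendary, Abdelaziz and Koksal [5] and of Wang and Bloch [6]. Under $D(\mathbb P_1\|\mathbb P_0)$, [5] finds $L$ for a known warden. It treats the norm ball through an isotropic worst channel, which belongs to the ball only if $N_w\ge N_a$, and it leaves the optimal signaling under $D(\mathbb P_0\|\mathbb P_1)$ open. Under total variation, [6] treats channels of full column rank, including a class of wardens with a worst member. It gives a sufficient key throughput without a matching converse. Liu, Wang and Zhou [7] obtain the second-order term under $D(\mathbb P_1\|\mathbb P_0)$ for known full-rank channels and unlimited key. Key tradeoffs for known discrete channels are studied in [12].

On a scalar channel, Gaussian inputs do not minimize the single-letter divergence $D(\mathbb P_0\|\mathbb P_1)$ [9]. By Theorem 2, this does not change $L$. Qi and Koch [8] prove that the two directions of relative entropy give the same constant on noncoherent Rayleigh channels, whereas in our model they can differ. Randomizing the power of a block was proposed in [10], and adding silent codewords in [11].

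Our achievability proof uses Bloch's resolvability method [4], with a finite net of wardens in the spirit of [6]. The limiting detection problem comes from Le Cam's local asymptotic normality [17]. The converse uses the concavity of mutual information in the matrix SNR [13], [14]. Inequality (11) is of Donsker–Varadhan type, as is the converse in [8].

## II. System Model and Problem Statement

Logarithms are natural, and $|A|$ is the Frobenius norm. Hermitian matrices have the inner product $\langle A,A'\rangle=\operatorname{tr}(AA')$ and the positive semidefinite order $\preceq$. We write $\Gamma$ for a standard Gaussian vector in the real space of $N_w\times N_w$ Hermitian matrices. The letter $c$ denotes positive constants that do not depend on $n$.

### A. Communication Model

Alice sends $X\in\mathbb C^{N_a\times n}$ with $\mathbb E|X|^2\le nP$, where $P>0$. After dividing by the noise levels, Bob and Willie observe

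$$Y=H_bX+E_b,\qquad Z=HX+E_w.$$

The noise entries are i.i.d. $\mathcal{CN}(0,1)$. The matrix $H_b\ne0$ is known to all. The matrix $H$ is constant over the block and is known only to Willie. It lies in a compact set $\mathcal H\subset\mathbb C^{N_w\times N_a}$. The class of [1] is the ball

$$\mathcal H_\gamma=\{H:\|H\|_{op}^2\le\gamma\},\qquad\gamma>0.$$

Let $\Pi$ be the orthogonal projection onto $(\ker H_b)^\perp$. We assume throughout:

**(A)** $H\Pi\in\mathcal H$ for every $H\in\mathcal H$.

This holds for $\mathcal H_\gamma$ with any $H_b$, and for any $\mathcal H$ if $H_b$ has full column rank. Under (A), replacing $X$ by $\Pi X$ leaves Bob's output unchanged, preserves covertness against the class, and does not increase the power. We therefore take the input space to be $\mathbb C^N$ with $N=\operatorname{rank}H_b$, and write

$$B=H_b^\dagger H_b=\operatorname{diag}(b_1,\dots,b_N)\succ0,\qquad M=\min\{N,N_w\}.$$

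### B. Problem Statement

The message is uniform on a finite set $\mathcal M$. An independent key, uniform on a finite set $\mathcal K$, is shared by Alice and Bob. The encoder may be stochastic. Willie knows the code but not the key.

Let $\mathbb P_1$ be the law of the entire block $Z$ under the code, $\mathbb P_0$ the noise law, and $\Lambda=d\mathbb P_1/d\mathbb P_0$. We use the standard integral representation of divergences [16]:

$$e_a(\Lambda)=\mathbb E_0(a-\Lambda)^+-(a-1)^+,\qquad \mathcal D(\Lambda)=\int_0^\infty e_a(\Lambda)\,\omega(da).\tag{2}$$

We apply (2) to any $\Lambda\ge0$ of mean at most one. Each $e_a$ is then nonnegative, convex and nonincreasing in $\Lambda$. We consider three choices of $\omega$.

1. *Reverse relative entropy* $D(\mathbb P_0\|\mathbb P_1)$, the measure of [1]: $\omega=a^{-2}da$, so $\mathcal D=-\mathbb E_0\log\Lambda$.
2. *Total variation*: $\omega$ is the unit mass at $1$, so $\mathcal D=\mathbb E_0(1-\Lambda)^+$.
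3. *Forward relative entropy* $D(\mathbb P_1\|\mathbb P_0)$: $\omega=a^{-1}da$. Then $\mathcal D=\mathbb E_0\Lambda\log\Lambda$ if $\mathbb E_0\Lambda=1$, and $\mathcal D=\infty$ otherwise.

Fix $\Delta>0$. Let $K_n(\epsilon,\kappa)$ be the largest $\log|\mathcal M|$ over codes with average error probability at most $\epsilon$, with $\log|\mathcal K|\le\kappa\sqrt n$, and with $\mathcal D(\Lambda)\le\Delta$ for every $H\in\mathcal H$. Thus $\kappa=0$ means no key and $\kappa=\infty$ means unlimited key. With the normalization of [1], put

$$L(\kappa)=\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac{K_n(\epsilon,\kappa)}{\sqrt{n\Delta}},\qquad L=L(\infty).$$

For $R>0$, the set $\Sigma_R=\{Q\succeq0:\operatorname{tr}(BQ)=R\}$ is compact. Call $Q\in\Sigma_R$ *hidden* from $H$ if $\operatorname{tr}(HQH^\dagger)\le R+\kappa$. In this definition we also allow negative $\kappa$. For a probability measure $\pi$ on $\Sigma_R$ and a Hermitian matrix $\Theta$, let

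$$\ell_{\pi,H}(\Theta)=\epsilon+(1-\epsilon)\int_{Q\text{ hidden from }H}e^{\langle HQH^\dagger,\Theta\rangle-|HQH^\dagger|^2/2}\,\pi(dQ).\tag{3}$$

With expectations taken over $\Gamma$, and with $\sup\emptyset=0$, define

$$\Psi_\epsilon(R,\kappa)=\min_\pi\sup_{H\in\mathcal H}\mathcal D\big(\ell_{\pi,H}(\Gamma)\big),\qquad C_\epsilon(\kappa)=\sup\{R>0:\Psi_\epsilon(R,\kappa)\le\Delta\}.\tag{4}$$

The minimization is convex, and the minimum is attained (Appendix A).

**Theorem 1 (Exact square-root law).** *Let $\mathcal H$ be compact and satisfy (A). Let $\mathcal D$ be any of the three measures, and let $0\le\epsilon'<\epsilon<1$. For $0<\kappa\le\infty$,*

$$C_{\epsilon'}(\kappa)\le\liminf_{n\to\infty}\frac{K_n(\epsilon,\kappa)}{\sqrt n}\le\limsup_{n\to\infty}\frac{K_n(\epsilon,\kappa)}{\sqrt n}\le C_\epsilon(\kappa).\tag{5}$$

*Consequently, with infinite values allowed,*

$$L(\kappa)=C_0(\kappa)/\sqrt\Delta,$$

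*and $K_n(\epsilon,\kappa)/\sqrt n\to C_\epsilon(\kappa)$ for all but countably many $\epsilon$. For $\kappa=0$, (5) holds with its first term replaced by $\sup_{\kappa'<0}C_{\epsilon'}(\kappa')$.*

*Proof.* See Appendices A–C. ∎

In the optimal scheme each codeword has its own covariance $Q/\sqrt n$, with $Q\sim\pi$. If $Q$ is hidden from $H$, Willie sees only a shift $HQH^\dagger$ in his normalized sample covariance. Otherwise he can detect the codeword by searching the codebook, and its probability drops out of (3).

**Corollary 1.** *Under forward relative entropy, for $0<\kappa\le\infty$,*

$$\sqrt\Delta\,L(\kappa)=\sup\big\{\operatorname{tr}(BQ):\ Q\succeq0,\ |HQH^\dagger|^2\le2\Delta,\ \operatorname{tr}(HQH^\dagger)\le\operatorname{tr}(BQ)+\kappa\ \ \forall H\in\mathcal H\big\}.$$

*Proof.* Take $\epsilon=0$. A finite divergence forces $\pi$-almost every $Q$ to be hidden from $H$, so the mean $\bar Q$ is hidden too. With $\bar S=H\bar QH^\dagger$, the variational formula for relative entropy gives

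$$\mathbb E\,\ell\log\ell\ge\mathbb E[\ell\,\langle\bar S,\Gamma\rangle]-\log\mathbb Ee^{\langle\bar S,\Gamma\rangle}=|\bar S|^2/2.$$

The point mass at $\bar Q$ attains this value for all $H$ at once. ∎

## III. Motivating Examples

Let $B=bI$, $N\ge2$ and $N_w=1$, and use reverse relative entropy.

Suppose first that Willie hears exactly one of the $N$ input coordinates, and Alice does not know which. An i.i.d. Gaussian codebook must then have power $O(n^{-1/2})$ on every coordinate. Alice can instead choose one coordinate uniformly at random and use it at full power for the whole block. Then $\mathbb P_1\ge(1-1/N)\mathbb P_0$ for every warden. She obtains a positive rate whenever $\Delta\ge\log\frac N{N-1}$. For $\delta=0.1$, this holds once $N\ge51$.

Now let $\mathcal H=\mathcal H_\gamma$. The isotropic covariance $Q=RI/(Nb)$ gives a warden of gain $\gamma$ the constant shift $\gamma R/(Nb)$. A beam $Q=(R/b)vv^\dagger$, with $v$ uniform on the unit sphere, delivers the same energy to Bob. Willie's shift keeps its mean but becomes random, and is often close to zero. Theorem 3 shows that this choice is optimal.

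## IV. $L$ with an Unlimited Shared Secret

Let $k\in\{0,\dots,M-1\}$ be the smallest index for which

$$b_{k+1}\le\tau:=\frac1{M-k}\sum_{i>k}b_i.$$

The index $M-1$ always qualifies. If $k\ge1$, minimality gives $b_k>\tau$. Define

$$\|b\|_{(M)}=\Big(\sum_{i\le k}b_i^2+(M-k)\tau^2\Big)^{1/2},\qquad L_G=\frac{\sqrt2\,\|b\|_{(M)}}{\gamma}.\tag{6}$$

The quantity $\|b\|_{(M)}$ is the $M$-support norm of Argyriou, Foygel and Srebro [15]. By Cauchy–Schwarz it is at least $\sum_ib_i/\sqrt M$. For $M=N$ it is the Euclidean norm.

**Theorem 2.** *Let $\mathcal H=\mathcal H_\gamma$ and $\kappa=\infty$.*

*(a) Under forward relative entropy, $L=L_G$.*

*(b) Under reverse relative entropy, the best i.i.d. Gaussian codebooks achieve $L_G$. For every $\Delta>0$, we have $L=L_G$ if $N_w\ge N$, and $L>L_G$ if $N_w<N$.*

*(c) Under reverse relative entropy with $N_w<N$, we have $\sqrt\Delta\,L=\Theta(e^{\Delta/N_w})$ as $\Delta\to\infty$. The implied constants depend on $B$, $\gamma$ and $N_w$.*

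*Proof.* See Appendix D. ∎

The best Gaussian codebook puts power proportional to $\max\{b_i,\tau\}$ on mode $i$. The weak modes receive equal power because Willie can watch only $M$ modes at a time. Its throughput grows like $\sqrt\Delta$, so by (c) the gain from a random covariance is unbounded.

## V. Unit Rank Willie Channel

For a single-antenna warden and a well-conditioned main channel, (4) can be solved exactly.

**Theorem 3.** *Let $\mathcal H=\mathcal H_\gamma$, $N_w=1$, $B=bI$ with $N\ge2$, and $\kappa=\infty$. Use reverse relative entropy. For every $R$, the minimum defining $\Psi_0(R,\infty)$ is attained by $Q=(R/b)vv^\dagger$, with $v$ uniform on the unit sphere of $\mathbb C^N$. Hence $L=b\mu/(\gamma\sqrt\Delta)$, where $\mu$ is the largest solution of*

$$-\mathbb E\log\int_0^1(N-1)(1-t)^{N-2}e^{\mu t\Gamma-\mu^2t^2/2}\,dt=\Delta,\qquad\Gamma\sim\mathcal N(0,1).$$

*Proof.* See Appendix E. ∎

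Thus each codeword of an optimal code can be confined to one beam, although Bob has $N$ equally good modes.

## VI. $L$ Without Shared Secret

The keyless analysis in [1, Theorem 6] gives $O(1)$ nats, because it imposes the stronger requirement that Willie's mutual information stay bounded. Under the divergence constraint itself, the relevant threshold is

$$\gamma_*=\max\Big\{b_1,\ \frac1M\sum_ib_i\Big\}.$$

**Theorem 4.** *Let $\mathcal H=\mathcal H_\gamma$ and use reverse relative entropy.*

*(a) If $\gamma<\gamma_*$, then $L(0)>0$ for every $\Delta$. If in addition $B=bI$, then $L(0)\ge L_G$.*

*(b) If $\gamma>\gamma_*$ and $\Delta<\frac12(1-\epsilon)(1-\gamma_*/\gamma)^2$, then $K_n(\epsilon,0)=o(\sqrt n)$.*

*(c) If $N_w<N$, then for every $\gamma$ we have $L(0)>0$ for all sufficiently large $\Delta$.*

*Proof.* See Appendix F. ∎

For $B=bI$ the condition in (a) is $M\gamma<Nb$. Alice can therefore dispense with the key even when Willie's gain exceeds Bob's on every mode, provided Bob has enough modes.

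## VII. Covert Communication with Massive MIMO

### A. Bounds That Do Not Depend on the Dimension

**Theorem 5.** *Let $\mathcal H=\mathcal H_\gamma$ and $\kappa=\infty$, and use reverse relative entropy. For all numbers of antennas and all $H_b$,*

$$L_G\le L\le\sqrt{1+8\Delta}\,L_G\qquad\text{if }\Delta\le1/20.$$

*Moreover, $L\le c\,e^{4\Delta}L_G$ for every $\Delta>0$, with an absolute constant $c$.*

*Proof.* See Appendix D. ∎

At fixed $\Delta$, the closed form (6) therefore gives the correct order for arrays of any size. For equal gains it confirms the order $N\sqrt{n/M}$ predicted in [1], now over all codes.

### B. The Threshold for a Positive Rate

Define

$$\alpha=\max_v\ \inf_{H\in\mathcal H}\Pr(Hv=0),$$

where $v$ ranges over random unit vectors in $\mathbb C^N$. The maximum exists because the infimum is upper semicontinuous in the law of $v$.

**Theorem 6.** *Let $\mathcal H$ be compact and satisfy (A), and use reverse relative entropy. If $\Delta<\log(1/\alpha)$, then $0<L(\kappa)<\infty$ for all $0<\kappa\le\infty$. If $\Delta\ge\log(1/\alpha)$, then $K_n(\epsilon,0)=\Theta(n)$ for every $\epsilon\in(0,1)$.*

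*Proof.* See Appendix G. ∎

The null-space condition of [1], [5] is the case $\alpha=1$. In the first example of Section III, every unit vector is heard by at least one of the $N$ wardens. Hence $\alpha=1-1/N$, and the threshold found there is exact.

## VIII. Discussion

**Size of the gain.** For the norm ball, Theorem 5 shows that a random covariance gains little at small $\Delta$. For other classes, Theorem 6 shows that it can change the order from $\sqrt n$ to $n$ even at small $\Delta$. Both effects concern one block over which $H$ is constant.

**Choice of measure.** Reverse relative entropy tolerates a small probability that Willie becomes certain of a transmission. Forward relative entropy does not, and Corollary 1 applies when that stronger guarantee is needed.

**What is not determined.** We do not treat classes that violate (A), nor second-order terms. For exactly zero key, Theorem 1 gives two bounds that we have not shown to coincide.

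## IX. Summary and Conclusions

We determined the covert throughput of the MIMO AWGN channel against any compact class of wardens satisfying (A), at every positive key throughput. In the model of Abdelaziz and Koksal, Gaussian codebooks achieve a support norm of Bob's gains. They are optimal exactly when Willie has at least as many antennas as Bob has eigenmodes. With fewer antennas at Willie, optimal codes vary the covariance from one codeword to another.

## Appendix A. Divergence at Willie

**Lemma 1.**

*(i) For fixed $R$, $\mathcal D(\ell_{\pi,H})$ is jointly lower semicontinuous in $(\pi,H,\epsilon)$. Hence the minimum in (4) exists, and $\Psi_\epsilon$ is lower semicontinuous in $\epsilon$.*

*(ii) For $0<t<1$, replacing $(Q,R,\kappa)$ by $(tQ,tR,t\kappa)$ does not increase $\mathcal D(\ell_{\pi,H})$. For $\kappa\ge0$, $\Psi_\epsilon(R,\kappa)$ is nondecreasing in $R$.*

*(iii) If $\epsilon'<\epsilon$, then $\Psi_\epsilon\le\frac{1-\epsilon}{1-\epsilon'}\Psi_{\epsilon'}$.*

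*Proof.* (i) The integrand in (3), including the indicator of the hidden set, is upper semicontinuous in $(Q,H)$ and at most $e^{|\Theta|^2/2}$. By the portmanteau theorem, $\ell_{\pi,H}(\Theta)$ is upper semicontinuous in $(\pi,H,\epsilon)$. Apply Fatou's lemma twice in (2). The remaining claims follow from weak compactness of the probability measures on $\Sigma_R$.

(ii) Scaling preserves the hidden set. The new function is $\Theta\mapsto\mathbb E\,\ell(t\Theta+\sqrt{1-t^2}\,\Gamma')$, where $\Gamma'$ is an independent copy of $\Gamma$. Jensen's inequality gives the first claim. The second follows because $\Psi$ is nonincreasing in $\kappa$.

(iii) The function (3) at $\epsilon$ is a convex combination of the constant $1$ and the function at $\epsilon'$, with weight $\frac{1-\epsilon}{1-\epsilon'}$ on the latter. ∎

By (iii), $C_\epsilon(\kappa)$ is nondecreasing in $\epsilon$. Let $\kappa\ge0$ and $R<\inf_{\epsilon>0}C_\epsilon(\kappa)$. By (ii), $\Psi_\epsilon(R,\kappa)\le\Delta$ for all $\epsilon>0$, and then $\Psi_0(R,\kappa)\le\Delta$ by (i). So $C_\epsilon\downarrow C_0$ as $\epsilon\downarrow0$. A monotone function has only countably many jumps, so both consequences in Theorem 1 follow from (5).

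We use the following notation below:

$$r_H(x,z)=e^{2\operatorname{Re}\operatorname{tr}(z^\dagger Hx)-|Hx|^2},\qquad Q(x)=\frac{xx^\dagger}{\sqrt n},\qquad T=\frac{ZZ^\dagger-nI}{\sqrt n}.$$

Here $r_H(x,\cdot)$ is the likelihood ratio of input $x$ against noise. Under input $x$, its logarithm is Gaussian with mean $|Hx|^2$ and variance $2|Hx|^2$. Under $\mathbb P_0$, the statistic $T$ converges in law to $\Gamma$.

Let $X$ have i.i.d. $\mathcal{CN}(0,Q/\sqrt n)$ columns, and put $S=HQH^\dagger$. The averaged ratio $\lambda_S=\mathbb E_X\,r_H(X,Z)$ equals

$$\det(I+S/\sqrt n)^{-n}\exp\operatorname{tr}\big[\big(I-(I+S/\sqrt n)^{-1}\big)ZZ^\dagger\big].$$

A Taylor expansion and a Gaussian integral give, uniformly for bounded $S$,

$$\log\lambda_S=\langle S,T\rangle-\tfrac12|S|^2+O\Big(\frac{1+|T|}{\sqrt n}\Big),\qquad \mathbb E_0\lambda_S^2=\det(I-S^2/n)^{-n}=O(1).\tag{7}$$

## Appendix B. Achievability Proof of Theorem 1

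**Proposition 1.** *Suppose $\Psi_{\epsilon'}(R,\kappa_0)\le\Delta$ for some real $\kappa_0$. Let $\epsilon>\epsilon'$, $0<\rho<R$ and $0\le\kappa<\infty$, with $\rho+\kappa>R+\kappa_0$. Then $K_n(\epsilon,\kappa)\ge\rho\sqrt n$ for all large $n$.*

This implies the lower bounds in Theorem 1.

- For $0<\kappa<\infty$, take $R$ with $\Psi_{\epsilon'}(R,\kappa)\le\Delta$. By Lemma 1(ii), the proposition applies to $(tR,t\kappa)$ with $\rho$ just below $tR$. Let $t\uparrow1$.
- For $\kappa=\infty$, compactness gives $\Psi_{\epsilon'}(R,\infty)=\Psi_{\epsilon'}(R,\kappa_0)$ for large finite $\kappa_0$.
- For $\kappa=0$, take $\kappa_0=\kappa'<0$ and $\rho$ just below $R$.

*Proof.* Choose $\epsilon''\in(\epsilon',\epsilon)$. By Lemma 1(iii) there is a $\pi$ with $\sup_H\mathcal D(\ell_{\pi,H})<\Delta$, where $\ell$ is formed with $\epsilon''$ and $\kappa_0$. Choose $\eta>0$ with $\rho<R-\eta$ and $R+\kappa_0+3\eta<\rho+\kappa$.

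Take $|\mathcal M|=\lceil e^{\rho\sqrt n}\rceil$ and $|\mathcal K|=\lfloor e^{\kappa\sqrt n}\rfloor$. Independently for each message–key pair $u$, draw $Q_u\sim\pi$ and then a codeword $x_u$ with i.i.d. $\mathcal{CN}(0,Q_u/\sqrt n)$ columns. Alice stays silent with probability $\epsilon''$ and otherwise sends $x_u$.

For each $H\in\mathcal H\cup\{H_b,I\}$, the Chernoff bound shows that $|Hx_u|^2/\sqrt n$ is within $\eta/2$ of $\operatorname{tr}(HQ_uH^\dagger)$, except with probability $e^{-cn}$. The constant is uniform in $H$ and $Q_u$. In particular, with probability tending to one, all codewords satisfy $|x_u|^2\le c\sqrt n$. The power constraint then holds.

*Reliability.* Bob looks for the unique codeword under his key with $\log r_{H_b}(x_u,Y)>(R-\eta)\sqrt n$. The transmitted codeword passes with probability tending to one. Put $\bar\lambda=\int\lambda_{H_bQH_b^\dagger}\,\pi(dQ)$. Given $Y=y$, another codeword passes with probability at most $e^{-(R-\eta)\sqrt n}\bar\lambda(y)$, by Markov's inequality. When Alice transmits, $Y$ has density $\bar\lambda$ against noise. By (7) and Jensen's inequality, the union bound is therefore

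$$|\mathcal M|\,e^{-(R-\eta)\sqrt n}\,\mathbb E_0\bar\lambda^2\to0.$$

With probability tending to one, the codebook has error probability at most $\epsilon$.

*Resolvability.* Take an $n^{-3}$-net in $\mathcal H$ with polynomially many points. For a net point $H'$, let

$$\mathcal E=\{Q:\operatorname{tr}(H'QH'^\dagger)\le R+\kappa_0+\eta\}.$$

For $H$ within $n^{-3}$ of $H'$, let

$$V_H=\frac1{|\mathcal M||\mathcal K|}\sum_u\mathbf 1\{Q_u\in\mathcal E\}\,r_H(x_u,\cdot),\qquad\bar V_H=\int_{\mathcal E}\lambda_{HQH^\dagger}\,\pi(dQ).$$

The mean of $V_H$ over codebooks is $\bar V_H$. Split $r_{H'}$ at the level $e^\theta$, where $\theta=(R+\kappa_0+2\eta)\sqrt n$. Bound the upper part by its mean and the lower part by its standard deviation. In the norm of $L^1(\mathbb P_0)$, this gives

$$\mathbb E\|V_{H'}-\bar V_{H'}\|_1\le2\Pr\big(Q_u\in\mathcal E,\ \log r_{H'}(x_u,H'x_u+E_w)>\theta\big)+\sqrt{\frac{e^\theta}{|\mathcal M||\mathcal K|}}\le e^{-c\sqrt n}.$$

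We can thus fix a reliable codebook with energies at most $c\sqrt n$ for which this distance is at most $n^{-3}$ at every net point. Pinsker's inequality gives $\|r_H(x,\cdot)-r_{H'}(x,\cdot)\|_1\le\sqrt2\,|(H-H')x|$. Hence $\|V_H-\bar V_H\|_1=O(n^{-2})$ uniformly in $H$.

For large $n$, the set $\mathcal E$ contains every $Q$ hidden from $H$. The likelihood ratio of the code satisfies $\Lambda_H\ge\epsilon''+(1-\epsilon'')V_H$. Therefore

$$e_a(\Lambda_H)\le e_a(\bar\Lambda_H)+O(n^{-2}),\qquad\bar\Lambda_H=\epsilon''+(1-\epsilon'')\int_{Q\text{ hidden from }H}\lambda_{HQH^\dagger}\,\pi(dQ).$$

*Passage to the limit.* Fix $a_0>1$. The functions $(a-\ell_{\pi,H})^+$ with $a\le a_0$ are uniformly bounded, and equicontinuous on compact sets. So (7) gives $e_a(\bar\Lambda_H)\to e_a(\ell_{\pi,H})$ uniformly in $H$ and $a\le a_0$. Also $e_a(\Lambda_H)=0$ for $a\le\epsilon''$, and $\omega([\epsilon'',a_0])<\infty$.

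It remains to bound the part of (2) with $a>a_0$, where $e_a(\Lambda_H)=\mathbb E_0(\Lambda_H-a)^+\le1$. This part is zero for total variation and at most $1/a_0$ for reverse relative entropy.

For forward relative entropy, finiteness of $\mathcal D(\ell_{\pi,H})$ means that the hidden set has full $\pi$-measure for each $H$. We may then assume that every $Q_u$ lies in every one of the sets $\mathcal E$, so that $\|\Lambda_H-\bar\Lambda_H\|_1=O(n^{-2})$. We have $\mathbb E_0\bar\Lambda_H^2=O(1)$ and $\mathbb E_0\Lambda_H^2\le\max_ue^{2|Hx_u|^2}\le e^{c\sqrt n}$. It follows that

$$e_a(\Lambda_H)\le\min\{c/a+c/n^2,\ e^{c\sqrt n}/a\}.$$

Splitting the integral at $a=e^n$ bounds the part above $a_0$ by $c/a_0+o(1)$.

In all three cases, $\sup_H\mathcal D(\Lambda_H)\le\sup_H\mathcal D(\ell_{\pi,H})+c/a_0+o(1)$. This is below $\Delta$ for large $a_0$ and $n$. ∎

## Appendix C. Converse Proof of Theorem 1

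For a set $\mathcal A$ of Hermitian matrices, write $p_{\mathcal A}(S)=\Pr(\Gamma+S\in\mathcal A)$. This function is uniformly continuous.

**Lemma 2.** *Let $\mathcal A$ be open and convex, with the trace bounded above on $\mathcal A$. For each $H$,*

$$\sup_x\big|\Pr(T\in\mathcal A\mid X=x)-p_{\mathcal A}(HQ(x)H^\dagger)\big|\to0.$$

*Proof.* Take any inputs $x_n$ and put $S_n=HQ(x_n)H^\dagger$. Then

$$T=S_n+\frac{E_wE_w^\dagger-nI}{\sqrt n}+\frac{Hx_nE_w^\dagger+E_wx_n^\dagger H^\dagger}{\sqrt n}.$$

The last term has second moment $O(\operatorname{tr}S_n/\sqrt n)$. Every subsequence has a further subsequence on which either $S_n\to S$ or $\operatorname{tr}S_n\to\infty$. In the first case $T$ converges in law to $\Gamma+S$, and the boundary of $\mathcal A$ is a null set. In the second case both probabilities tend to zero by Chebyshev's inequality. ∎

We use the following known fact [13], [14]. For a bounded real random vector $\xi$ and independent standard Gaussian noise $g$, the map $S\mapsto I(\xi;S^{1/2}\xi+g)$ is continuous and concave on the positive semidefinite matrices. At positive definite $S$, its gradient is one half of the MMSE matrix.

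For bounded $X\in\mathbb C^{N\times n}$ and a noise block $E$, define

$$f(W)=n^{-1/2}D(P_{W^{1/2}X+E}\|P_E)=\operatorname{tr}\big(W\,\mathbb EQ(X)\big)-n^{-1/2}I(X;W^{1/2}X+E).$$

Apply the fact to the real and imaginary parts of $X$. It shows that $f$ is convex, and that its gradient $G_0$ at $B$ satisfies

$$0\preceq G_0\preceq\mathbb EQ(X),\qquad f(W)\ge f(B)+\operatorname{tr}\big(G_0(W-B)\big)\quad\text{for all }W\succeq0.\tag{8}$$

The next lemma assigns a matrix in $\Sigma_R$ to the inputs that Bob can decode.

**Lemma 3.** *Fix $R>0$, $\kappa\in[0,\infty]$, $\eta\in(0,1)$ and a finite set $F\subset\mathcal H$. For large $n$, consider any code with $\log|\mathcal M|\ge R\sqrt n$, $\log|\mathcal K|\le\kappa\sqrt n$ and error probability at most $\epsilon$. There exist*

- *a set $\mathcal G$ of pairs $(u,x)$, where $u$ is a message–key pair and $x$ an input, of probability at least $1-\epsilon-\eta$;*
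- *a measurable map $G:\mathcal G\to\Sigma_R$;*
- *sets $\mathcal B_H$ with $\mathbb P_0(\mathcal B_H)\le\eta$, for $H\in F$.*

*For every $(u,x)\in\mathcal G$ we have $G\preceq Q(x)+\eta I$. Moreover, for every $(u,x)\in\mathcal G$ and $H\in F$, at least one of the following holds:*

$$\operatorname{tr}(HGH^\dagger)\le R+\kappa+\eta,\qquad\Pr(Z\in\mathcal B_H\mid x)\ge1-\eta,\qquad\operatorname{tr}(HQ(x)H^\dagger)\ge1/\eta.\tag{9}$$

*Proof.* Put $R_n=n^{-1/2}\log|\mathcal M|\ge R$. Let $\zeta\in(0,R/2)$ be a small constant, chosen at the end independently of $n$ and of the code.

*Step 1: inputs of large energy.* Call $x$ *loud* if $\operatorname{tr}(BQ(x))>\max\{R,1/\eta\}$, and *quiet* otherwise. Put all pairs with loud $x$ in $\mathcal G$, with

$$G=RQ(x)/\operatorname{tr}(BQ(x))\preceq Q(x).$$

If the third alternative in (9) fails, then $\operatorname{tr}(HGH^\dagger)\le R$, so the first holds.

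*Step 2: concentration.* Since $B\succ0$, quiet inputs satisfy $|x|^2\le c\sqrt n$. Let $\nu_u$ be the encoder's law given $u$, restricted to quiet inputs and not renormalized. We ignore those $u$ with $\nu_u=0$. For $H\in F\cup\{H_b\}$, set

$$\Lambda_{u,H}(z)=\int r_H(x',z)\,\nu_u(dx'),\qquad\phi_H(u,x)=n^{-1/2}\,\mathbb E\log\Lambda_{u,H}(Hx+E).$$

Then $\mathbb E_0\Lambda_{u,H}\le1$, and $\log\Lambda_{u,H}$ is Lipschitz with constant $O(n^{1/4})$. The Gaussian Poincaré inequality and Chebyshev's inequality give, uniformly in $(u,x)$,

$$\Pr\big(|n^{-1/2}\log\Lambda_{u,H}(Hx+E)-\phi_H(u,x)|>\zeta\big)=O(n^{-1/2}).\tag{10}$$

*Step 3: Bob.* Consider the event that the input is quiet, decoding is correct, and $\Lambda_{u,H_b}(Y)\le e^{(R_n-\zeta)\sqrt n}$. Under each key the decoding regions are disjoint. Changing measure to noise therefore bounds the probability of this event by $e^{(R_n-\zeta)\sqrt n}/|\mathcal M|=e^{-\zeta\sqrt n}$.

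Call a quiet pair *good* if $\phi_{H_b}(u,x)\ge R_n-2\zeta$. By (10), the loud and good pairs together have probability at least $1-\epsilon-o(1)$.

*Step 4: Willie.* Let

$$\mathcal B_H=\big\{z:\max_u\Lambda_{u,H}(z)>e^{(R_n+\kappa+\zeta)\sqrt n}\big\},$$

which is empty if $\kappa=\infty$. Markov's inequality and a union bound give $\mathbb P_0(\mathcal B_H)\le e^{-\zeta\sqrt n}$. If $\phi_H(u,x)>R_n+\kappa+2\zeta$, then (10) gives the second alternative in (9).

*Step 5: one matrix for all remaining wardens.* For each $u$, partition the inputs of good pairs into cells with two properties. Within a cell, the set

$$F'=\{H\in F:\phi_H(u,x)\le R_n+\kappa+2\zeta\}$$

is constant, and $Q(x)$ varies by at most $\zeta$ in operator norm. The number of cells can be bounded independently of $n$ and $u$. Discard the cells of $\nu_u$-measure below $n^{-1/2}$, which loses probability $O(n^{-1/2})$. Put the other pairs in $\mathcal G$.

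Fix a remaining cell. Let $\nu$ be the normalized restriction of $\nu_u$ to it, and let $\Lambda_{\nu,H}$ be its likelihood ratio. Define $f$ with $X\sim\nu$, so that

$$f(H^\dagger H)=n^{-1/2}\,\mathbb E\log\Lambda_{\nu,H}(HX+E).$$

Since $\mathbb E_0\Lambda_{u,H_b}\le1$, Gibbs' inequality gives

$$f(B)\ge\mathbb E\,\phi_{H_b}(u,X)\ge R_n-2\zeta.$$

Since $\Lambda_{\nu,H}\le\sqrt n\,\Lambda_{u,H}$, for large $n$ and all $H\in F'$ we have

$$f(H^\dagger H)\le R_n+\kappa+3\zeta.$$

Now use (8), first with $W=0$ and then with $W=H^\dagger H$:

$$\operatorname{tr}(BG_0)\ge R-2\zeta,\qquad\operatorname{tr}(HG_0H^\dagger)-\operatorname{tr}(BG_0)\le\kappa+5\zeta\quad(H\in F').$$

On the cell, set $G=RG_0/\operatorname{tr}(BG_0)\in\Sigma_R$. With $t=R/(R-2\zeta)$, we obtain

$$G\preceq t\,(Q(x)+\zeta I),\qquad\operatorname{tr}(HGH^\dagger)\le R+t(\kappa+5\zeta)\quad(H\in F').$$

As $Q(x)$ is bounded on quiet inputs, a small enough $\zeta$ gives $G\preceq Q(x)+\eta I$ and the first alternative in (9) for $H\in F'$. Step 4 covers $H\notin F'$. ∎

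**Completion of the converse.** Let $0<R<\limsup K_n(\epsilon,\kappa)/\sqrt n$. We show that $\Psi_\epsilon(R,\kappa)\le\Delta$.

Let $H_1,H_2,\dots$ be dense in $\mathcal H$. Apply Lemma 3 with $F=\{H_1,\dots,H_j\}$ and $\eta=1/j$ to covert codes of lengths $n_j\to\infty$. Let $\pi_j$ be the law of $G$ conditioned on $\mathcal G$. Passing to a subsequence, we may assume that $\pi_j\to\pi$ weakly on $\Sigma_R$.

Fix $H=H_i$ and numbers $a,s>0$. Put $\ell=\ell_{\pi,H}$ and

$$\mathcal A=\{\Theta:\ell(\Theta)<a,\ \operatorname{tr}\Theta<s\}.$$

The function $\ell$ is continuous and convex. It is nondecreasing in the order $\preceq$, because every $HQH^\dagger$ is positive semidefinite. Thus Lemma 2 applies to $\mathcal A$. The function $p_{\mathcal A}(S)$ is nonincreasing in $S$ and tends to zero as $\operatorname{tr}S\to\infty$.

Let $\mathcal T_j=\{T\in\mathcal A\}\setminus\mathcal B_H$. Then $\mathbb P_0(\mathcal T_j)\to p_{\mathcal A}(0)$. By Lemmas 2 and 3, uniformly on $\mathcal G$,

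$$\Pr(\mathcal T_j\mid x)\le p_{\mathcal A}(HGH^\dagger)\,\mathbf 1\{\operatorname{tr}(HGH^\dagger)\le R+\kappa+1/j\}+o(1).$$

Indeed, in the first case of (9) we use $G\preceq Q(x)+I/j$, and in the other two cases the left side is $o(1)$. Outside $\mathcal G$ we have $\Pr(\mathcal T_j\mid x)\le p_{\mathcal A}(0)+o(1)$.

The bound on $\mathcal G$ is the smaller of the two, and $\Pr(\mathcal G)\ge1-\epsilon-1/j$. Apply the portmanteau theorem with $1/j$ replaced by a fixed positive number, and then let that number decrease to zero. This yields

$$\limsup_j\mathbb P_1(\mathcal T_j)\le\epsilon\,p_{\mathcal A}(0)+(1-\epsilon)\int_{Q\text{ hidden from }H}p_{\mathcal A}(HQH^\dagger)\,\pi(dQ)=\mathbb E[\ell(\Gamma)\mathbf 1_{\mathcal A}(\Gamma)].$$

The likelihood ratio $\Lambda_j$ of the $j$th code satisfies $\mathbb E_0(a-\Lambda_j)^+\ge a\,\mathbb P_0(\mathcal T_j)-\mathbb P_1(\mathcal T_j)$. Letting $j\to\infty$ and then $s\to\infty$ gives $\liminf_je_a(\Lambda_j)\ge e_a(\ell)$ for every $a$. Fatou's lemma gives $\mathcal D(\ell_{\pi,H_i})\le\Delta$. By Lemma 1(i), this extends from the dense set to all $H\in\mathcal H$. ∎

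## Appendix D. Proofs of Theorems 2 and 5

Here $\epsilon=0$ and $\kappa=\infty$. Let $A$ be Hermitian with $|A|=1$, and let $s>0$. By Jensen's inequality, $-\mathbb E\log\ell(\Gamma)\ge-\log\mathbb E[\ell(\Gamma)e^{-s\langle A,\Gamma\rangle}]$. Average this over any random $H\in\mathcal H$ independent of $Q\sim\pi$, and use Jensen's inequality again:

$$\sup_H\big(-\mathbb E\log\ell_{\pi,H}(\Gamma)\big)\ge-\frac{s^2}2-\log\mathbb E\,e^{-s\langle A,HQH^\dagger\rangle}.\tag{11}$$

**Lemma 4.** *Let $W,Q\succeq0$, and let $\Phi$ be diagonal with independent entries uniform on the unit circle. Then $\chi=\operatorname{tr}(\Phi W\Phi^\dagger Q)$ is nonnegative and has mean $m=\sum_iW_{ii}Q_{ii}$. Moreover $\mathbb E\chi^2\le2m^2$ and $\mathbb Ee^{-\chi}\le c\,m^{-1/4}$, with $c$ absolute.*

*Proof.* The mean is immediate, and we may assume $m>0$. Write $W$ and $Q$ as sums of positive semidefinite matrices of rank one. Then $\chi/m$ is a convex combination of variables $y=|\sum_iw_i\Phi_{ii}|^2$ with $\sum_i|w_i|^2=1$. By convexity it suffices to treat $\chi=my$.

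First, $\mathbb Ey^2=2-\sum_i|w_i|^4\le2$. Next, with $g\sim\mathcal{CN}(0,1)$ and the Bessel function $J_0$, the Fourier transform of the Gaussian gives

$$\mathbb Ee^{-my}=\mathbb E\prod_iJ_0\big(2\sqrt m\,|w_i||g|\big).$$

We have $J_0(t)=1-t^2/4+O(t^4)$ near zero, $|J_0(t)|<1$ for $t>0$, and $J_0(t)=O(t^{-1/2})$ at infinity. Hence $|J_0(t)|\le(1+c_0t^2)^{-1/4}$ for some absolute $c_0>0$. The product is therefore at most $(1+4c_0m|g|^2)^{-1/4}$ in modulus. Finally, $\mathbb E|g|^{-1/2}<\infty$. ∎

**A random warden.** Let $d=(b_1,\dots,b_k,\tau,\dots,\tau)\in\mathbb R^M$. The vector $b$ is majorized by $d$ padded with zeros. By the Schur–Horn theorem, there is an $N\times M$ isometry $U$ such that $W=U\operatorname{diag}(d)U^\dagger$ has diagonal $b$. Take

$$H=\sqrt\gamma\,U^\dagger\Phi^\dagger,\qquad A=\operatorname{diag}(d)/\|b\|_{(M)},$$

both padded with zeros if $N_w>M$. For every $Q\in\Sigma_R$, the variable $\chi=\langle A,HQH^\dagger\rangle$ has the form in Lemma 4, with mean

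$$m=\gamma R/\|b\|_{(M)}.\tag{12}$$

**Point masses and Theorem 2(a).** For a point mass at $Q$, both relative entropies equal $|HQH^\dagger|^2/2$. By (12),

$$\max_H|HQH^\dagger|\ge\gamma\operatorname{tr}(BQ)/\|b\|_{(M)}.$$

Equality holds for $Q=\operatorname{diag}(\max\{b_i,\tau\})$. Indeed, $\operatorname{tr}(BQ)=\|b\|_{(M)}^2$, while $HQH^\dagger$ has at most $M$ nonzero eigenvalues, the $i$th being at most $\gamma d_i$. So the best point mass gives $R=\sqrt\Delta\,L_G$. Theorem 1 gives $L\ge L_G$, and Corollary 1 gives (a).

No secret codebook with i.i.d. $\mathcal{CN}(0,Q_n)$ symbols does better than $L_G$. For such a codebook the constraint forces $n|HQ_nH^\dagger|^2\le2\Delta+o(1)$ uniformly in $H$. Fano's inequality gives $(1-\epsilon)\log|\mathcal M|\le n\operatorname{tr}(BQ_n)+\log2$.

**Theorem 2(b), $N_w\ge N$.** Here $d=b$, and we can take $U=I$. Then $\chi=m$ is constant, and (11) with $s=m$ gives $\Psi_0(R,\infty)\ge m^2/2$. Hence $L\le L_G$.

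**Theorem 2(b), $N_w<N$.** Let $Q_0\succ0$ be the best point mass. Let $\Xi$ be uniform on the unit sphere of the hyperplane $\{\Xi=\Xi^\dagger:\operatorname{tr}(B\Xi)=0\}$. For small $t$, let $\pi$ be the law of $Q_0+t\Xi$, which lies in $\Sigma_R$ with $R=\sqrt\Delta\,L_G$. With $S=HQ_0H^\dagger$ and $V=H\Xi H^\dagger$,

$$\log\ell_{\pi,H}(\Theta)=\langle S,\Theta\rangle-\tfrac12|S|^2+\log\mathbb E_\Xi\,e^{t\langle V,\Theta-S\rangle-t^2|V|^2/2}.$$

Since $\Xi$ is bounded and centered, the last term equals

$$\tfrac{t^2}2\,\mathbb E_\Xi\big[\langle V,\Theta-S\rangle^2-|V|^2\big]+O\big(t^3(1+|\Theta|)^3\big).$$

Setting $\Theta=\Gamma$ and taking expectations gives, uniformly in $H$,

$$-\mathbb E\log\ell_{\pi,H}(\Gamma)=\tfrac12|S|^2-\tfrac{t^2}2\,\mathbb E\langle\Xi,H^\dagger SH\rangle^2+O(t^3).$$

If $H\ne0$, the matrix $H^\dagger SH$ is nonzero and has rank at most $N_w<N$. It is therefore not a multiple of $B$, and the expectation on the right is positive. By compactness, it is bounded away from zero on $\{H:|S|^2\ge\Delta\}$, where $|S|^2/2\le\Delta$. For all other $H$, the divergence is at most $\Delta/2+O(t^3)$.

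So for small $t>0$ the largest divergence is strictly below $\Delta$. By continuity, we can multiply all covariances by a factor greater than one. Hence $L>L_G$.

**Theorem 2(c).** Now $M=N_w<N$. Let $\beta$ be the squared length of the projection of a uniform unit vector of $\mathbb C^N$ onto a fixed $M$-dimensional subspace. Its density is proportional to $t^{M-1}(1-t)^{N-M-1}$ on $[0,1]$.

In (11), take $s=1$, $A=I/\sqrt M$ and $H=\sqrt\gamma\,U^\dagger$, with $U$ a Haar-distributed isometry. Every $Q\in\Sigma_R$ has an eigenvalue of at least $R/\operatorname{tr}B$. So $\langle A,HQH^\dagger\rangle$ stochastically dominates $cR\beta$. Since $\mathbb Ee^{-cR\beta}=O(R^{-M})$, we get $\Psi_0(R,\infty)\ge M\log R-O(1)$.

Conversely, take $Q=Rvv^\dagger/(v^\dagger Bv)$ with $v$ uniform on the unit sphere. For each $H$, the norm $|HQH^\dagger|$ is stochastically dominated by $R\gamma\beta/b_N$. For large $R$ it is thus at most $1$ with probability at least $cR^{-M}$. This gives $\ell_{\pi,H}(\Theta)\ge cR^{-M}e^{-|\Theta|-1/2}$, so $\Psi_0(R,\infty)\le M\log R+O(1)$. The two bounds give (c). ∎

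**Theorem 5.** Use the random warden leading to (12). We have $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and $-\log y\ge1-y$. So (11) with $s=m$ and Lemma 4 give

$$\Psi_0(R,\infty)\ge m^2/2-m^4.$$

At $m^2=2\Delta(1+8\Delta)$, the right side equals $\Delta+4\Delta^2\big(2-(1+8\Delta)^2\big)$. This exceeds $\Delta$ when $\Delta\le1/20$. Since $\Psi_0$ is nondecreasing in $R$, the first bound follows.

With $s=1$, we get $\Psi_0(R,\infty)\ge\frac14\log m-c$. Every feasible $R$ therefore has $m\le c\,e^{4\Delta}$, so $L/L_G\le c\,e^{4\Delta}/\sqrt{2\Delta}$. This proves the second bound for $\Delta\ge1/20$. The first bound covers smaller $\Delta$. ∎

## Appendix E. Proof of Theorem 3

Put $\mu=\gamma R/b$, and let $\beta$ have density $(N-1)(1-t)^{N-2}$ on $[0,1]$. Under the random beam, every warden of gain $\gamma$ has the likelihood ratio

$$\ell_*(z)=\mathbb E\,e^{\mu\beta z-\mu^2\beta^2/2}.$$

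By Lemma 1(ii), weaker wardens have no larger divergence. It remains to show that no $\pi$ does better.

We first show that $1/\ell_*$ is convex. Differentiation gives $(1/\ell_*)''=(2m_1^2-m_2)/\ell_*$. Here $m_1,m_2$ are the first two moments of the density proportional to

$$(1-s/\mu)^{N-2}e^{sz-s^2/2},\qquad0\le s\le\mu.$$

This density is log-concave, so its survival function $\bar F$ is log-concave. As $\bar F(0)=1$, we have $\bar F(s+t)\le\bar F(s)\bar F(t)$ for $s,t\ge0$. Integrating over $s$ and $t$ gives $m_2/2\le m_1^2$, as required. Consequently $g(s)=\mathbb E[1/\ell_*(\Gamma+s)]$ is convex.

Now take any $\pi$ on $\Sigma_R$. Let $H$ be uniform on the sphere of radius $\sqrt\gamma$, and let $\bar\ell=\mathbb E_H\ell_{\pi,H}$. Given $Q$, diagonalization shows that $HQH^\dagger$ is a convex combination of variables each distributed as $\mu\beta$. Therefore

$$\mathbb E\frac{\bar\ell(\Gamma)}{\ell_*(\Gamma)}=\mathbb E\,g(HQH^\dagger)\le\mathbb E\,g(\mu\beta)=\mathbb E\frac{\ell_*(\Gamma)}{\ell_*(\Gamma)}=1.$$

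Two applications of Jensen's inequality give

$$\sup_H\big(-\mathbb E\log\ell_{\pi,H}\big)\ge-\mathbb E\log\bar\ell\ge-\mathbb E\log\ell_*.$$

Hence $\Psi_0(R,\infty)=-\mathbb E\log\ell_*$. This is continuous and nondecreasing in $\mu$, and it vanishes at $\mu=0$. It is unbounded by the proof of Theorem 2(c). Theorem 1 completes the proof. ∎

## Appendix F. Proof of Theorem 4

(a) If $\gamma<b_1$, take $Q$ proportional to $\operatorname{diag}(1,0,\dots,0)$. If $M\gamma<\sum_ib_i$, take $Q$ proportional to $I$. In either case

$$\kappa'=\max_H\operatorname{tr}(HQH^\dagger)-\operatorname{tr}(BQ)<0.$$

Scale $Q$ so that $\max_H|HQH^\dagger|^2=2\Delta$, and apply the last statement of Theorem 1. When $B=bI$, the second choice is available and is the best point mass.

(b) The numbers $b_i/\gamma_*$ lie in $[0,1]$ and have sum at most $M$. Increase them within $[0,1]$ until their sum is $M$. By the Schur–Horn theorem, they then form the diagonal of a projection $UU^\dagger$ of rank $M$. Let $H=\sqrt\gamma\,U^\dagger\Phi^\dagger$, padded with zero rows if necessary.

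For $Q\in\Sigma_R$, Lemma 4 shows that $\operatorname{tr}(HQH^\dagger)$ has mean $m\ge\gamma R/\gamma_*$ and second moment at most $2m^2$. By the Paley–Zygmund inequality, it exceeds $R$ with probability at least $p=\frac12(1-\gamma_*/\gamma)^2$.

So for every $\pi$ there is an $H$ whose hidden set, at $\kappa=0$, has $\pi$-measure at most $1-p$. For that $H$,

$$-\mathbb E\log\ell_{\pi,H}\ge1-\mathbb E\,\ell_{\pi,H}\ge(1-\epsilon)p>\Delta.$$

This holds for every $R>0$, so $C_\epsilon(0)=0$.

(c) Take $R=1$, $\kappa'=-1/2$ and $Q=vv^\dagger/(v^\dagger Bv)$ with $v$ uniform on the unit sphere. Let $\beta$ be as in Appendix D. For every $H$, we have $\operatorname{tr}(HQH^\dagger)\le1/2$ with probability at least $p_0=\Pr(\gamma\beta/b_N\le1/2)>0$. Hence $\ell_{\pi,H}(\Theta)\ge p_0e^{-|\Theta|-1}$, and $\Psi_0(1,-1/2)<\infty$. Theorem 1 gives $L(0)>0$ for every $\Delta\ge\Psi_0(1,-1/2)$. ∎

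## Appendix G. Proof of Theorem 6

**Achievability.** Let $\Delta\ge\log(1/\alpha)$. Alice privately draws a vector $v$ attaining $\alpha$. She sends $\sqrt P\,v\,s_t$ at time $t$, where $(s_t)\in\{0,1\}^n$ is her codeword. For every warden $\mathbb P_1\ge\alpha\mathbb P_0$, so the reverse relative entropy is at most $\Delta$.

Bob records whether each received vector has norm greater than one. The probability of this event is strictly increasing in the received signal energy. That energy is zero for $s_t=0$ and at least $Pb_N$ for $s_t=1$. So the resulting binary channels have mutual information, under uniform inputs, bounded away from zero over all $v$.

The compound channel coding theorem [18] states that every rate below this infimum is achievable with uniformly vanishing error. Hence $K_n(\epsilon,0)\ge cn$. The power constraint and Fano's inequality give $K_n=O(n)$.

**Converse.** For $\kappa>0$, a point mass at a small multiple of $I$ shows that $L(\kappa)>0$. Since $L(\kappa)\le L(\infty)$, it suffices to show that $C_0(\infty)=\infty$ implies $\alpha\ge e^{-\Delta}$.

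Suppose $C_0(\infty)=\infty$. For each $j$ there is then a measure $\pi_j$ on $\Sigma_1$ whose dilation by $j$ has divergence at most $\Delta$ for all $H$. By Lemma 1(ii), the same holds for its dilation by any $t\le j$. Let $\pi$ be a weak limit point of $(\pi_j)$. By Lemma 1(i), every dilation of $\pi$ has divergence at most $\Delta$ for all $H$.

As the dilation factor tends to infinity, the function (3) converges pointwise to the constant $\pi\{Q:HQH^\dagger=0\}$, by dominated convergence. Fatou's lemma in (2) gives

$$-\log\pi\{Q:HQH^\dagger=0\}\le\Delta\qquad\text{for every }H\in\mathcal H.$$

Let $v$ be the first nonzero column of $Q\sim\pi$, normalized to unit length. If $HQH^\dagger=0$, then $HQ=0$, and so $Hv=0$. Therefore $\alpha\ge e^{-\Delta}$. ∎
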